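# Learning Proportional Weights for Ad Delivery at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well proportional weights for online capacitated bipartite matching can be learned from the first $\sigma$ fraction of a randomly ordered input. Lavastida, Moseley, Ravi and Xu obtained near-optimal weights from a sample of order $n^2\log n$, where $n$ is the number of advertisers. We show that a linear sample suffices, and we determine the best possible loss for every vector of capacities. For capacities $C_1\ge\dots\ge C_n$ and $\sigma\le 1/4$, the minimax expected loss of learned weights is
$$\Theta\Big(\sum_{a\ge2}\min\{C_a,\sqrt{C_a/\sigma}\}\Big),$$
and it is attained in polynomial time.

We also give a pricing rule for matching the sample itself. Its analysis shows that Balance is $(1-e^{-b}b^b/b!)$-competitive in random order when all capacities equal $b$.

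## 1 Introduction

Online algorithms can often avoid worst-case lower bounds when they are given a few parameters learned from data. The value of this approach depends on how much data the learning requires. This paper settles that question for the proportional weights used in ad delivery.

**Capacitated Online Matching:** Let $G=(I,A,E)$ be a bipartite graph with $m$ impressions $I$ and $n$ advertisers $A=\{1,\dots,n\}$. The advertisers have known integer capacities $C_1\ge\dots\ge C_n\ge1$. Each impression $i$ reveals its neighborhood $N_i$ on arrival and must be allocated at once, possibly fractionally. The benchmark is
$$\mathrm{OPT}=\max\Big\{\sum_{ia\in E}x_{ia}\;:\;\sum_a x_{ia}\le1\ \ \forall i,\quad \sum_i x_{ia}\le C_a\ \ \forall a,\quad x\ge0\Big\}.$$
In adversarial order the best competitive ratio is $1-1/e$ [16, 17].

**Proportional Weights for Online Matching:** Positive weights $\alpha$ on the advertisers define an allocation and its value:
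$$x_{ia}(\alpha)=\frac{\alpha_a}{\sum_{a'\in N_i}\alpha_{a'}}\quad(a\in N_i),\qquad R(\alpha)=\sum_a\min\Big\{\sum_i x_{ia}(\alpha),\,C_a\Big\}.\tag{1}$$
This rule stores only $n$ numbers and ignores the arrival order. Agrawal, Zadimoghaddam and Mirrokni [3] proved that $R(\alpha)$ can be made arbitrarily close to OPT.

Lavastida, Moseley, Ravi and Xu [21] learn the weights from the first $\sigma m$ impressions of a random order. Their main theorem states that, for constant $\epsilon$, this is $(1-\epsilon)$-competitive with probability $1-\delta$ if
$$m=\Omega\Big(\frac{n^2}{\sigma\epsilon^2}\log\frac n\delta\Big)\quad\text{and}\quad \mathrm{OPT}\ge\epsilon m.\tag{2}$$

**Results:** Let $o_a\le C_a$ be the amount that advertiser $a$ receives in a canonical optimal solution, defined in Section 3. Define the *effective number of advertisers* as
$$n^*=\Big(\sum_{a\ge2}\sqrt{o_a}\Big)^2\Big/\,\mathrm{OPT}.$$
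By Cauchy–Schwarz, $n^*\le n$. It is much smaller when advertisers differ in size. For example, $o_a\propto a^{-2}$ gives $n^*=O(\log^2n)$.

**Theorem 1.1.** *There are an absolute constant $K$ and an online algorithm that computes proportional weights once, from the first $\sigma m$ impressions, and uses them for all later impressions, with the following guarantee. For all $\epsilon,\delta,\sigma\in(0,1)$, it is $(1-\epsilon)$-competitive with probability at least $1-\delta$ in the random order model whenever*
$$\sigma\cdot\mathrm{OPT}\ \ge\ K\Big(\frac{n^*+\ln(2/\delta)}{\epsilon^2}+\frac n\epsilon\Big).\tag{3}$$

This improves on (2) in three ways.

- The dependence on $n$ drops from $n^2\log n$ to $n$, and the $\epsilon^{-2}$ term involves only $n^*$.
- No relation between OPT and $m$ is required.
- Every $\sigma$ is allowed. The algorithm of [21] leaves its sample unmatched, which is affordable only for $\sigma=O(\epsilon)$.

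Up to constants, (2) implies (3) whenever $\epsilon\ge1/n$. Section 5 shows that (2) cannot suffice uniformly as $\epsilon\to0$.

Our second result determines the loss for each capacity vector separately. A *learner* receives $C$, $m$ and the neighborhoods of a uniformly random set of $\sigma m$ impressions. It outputs weights, possibly at random.

**Theorem 1.2.** *For every $n\ge2$, all capacities $C_1\ge\dots\ge C_n$ and every rational $\sigma\in(0,1/4]$,*
$$\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E[\mathrm{OPT}-R(\alpha)]=\Theta\Big(\sum_{a\ge2}\min\{C_a,\sqrt{C_a/\sigma}\}\Big).$$
*The constants are absolute, and a polynomial time learner attains the bound.*

Thus, although the weights are fitted jointly, each advertiser contributes only its own sampling error, and the largest contributes nothing. A bound in terms of $n$ and OPT alone can be larger by a factor of order $\sqrt n$.

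Section 6 gives the rule that matches the sample. For equal capacities $b$ it is the Balance algorithm [16], for which we obtain the random-order ratio $1-e^{-b}b^b/b!$.

## 2 Related Work

**Learning Proportional Weights:** Lattanzi et al. [19] introduced proportional weights as predictions for load balancing. Lavastida et al. [20] and Cohen and Panigrahi [5] learn such weights from several complete training instances. Here, as in [21], only part of one instance is available.

**Allocation from a Sample:** Learning dual prices from a prefix goes back to Devanur and Hayes [6]; see also [2]. Argue et al. [4] study load balancing from a sample.

The closest recent result is due to Faw, Singla and Wang [10]. For general resource allocation with a $\sigma$-sample, they obtain expected ratio $1-O(\epsilon)$ if every capacity is $\Omega(\sigma^{-1}\epsilon^{-2}\log(n/\epsilon))$. Their policy replays an online algorithm on the stored sample. Our setting is narrower. On matching instances whose optimum fills a constant fraction of the total capacity, Theorem 1.2 needs only an *average* capacity of $\Omega(\sigma^{-1}\epsilon^{-2})$, and the policy is a single weight vector.

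**Random Order Model:** Algorithms that keep adapting are $(1-\epsilon)$-competitive for packing programs when every capacity is $\Omega(\epsilon^{-2}\log n)$ [1, 13, 18]. For matching, the logarithm is unnecessary [18]. These results do not produce fixed weights.

Motwani et al. [24] compare Balance with random ball throwing under i.i.d. arrivals. Mirrokni et al. [23] show that its random-order ratio tends to one as capacities grow. The case $b=1$ of our ratio is the $1-1/e$ bound for Greedy [12, 17]. Devanur, Sivan and Azar [8] obtain the constant $1-1/\sqrt{2\pi b}$ under i.i.d. arrivals, and our potential in Section 6 is a Poisson form of theirs. We combine it with randomized dual fitting [7] and time-dependent gain sharing [15].

**Empirical Processes:** We use Dudley's subsampling argument for packing numbers [9], chaining at a resolution that depends on the point [25], and Rademacher processes with an offset [22]. The representation of proportional choice by a random ranking is classical [26].

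## 3 Preliminaries

In the random order model an adversary fixes the instance, and the impressions arrive in uniformly random order. The number $m$ is known. We assume that $s=\sigma m$ is an integer and write $S$ for the set of the first $s$ impressions.

Isolated impressions are allowed and are never assigned. We set $x_{ia}=0$ for non-edges and write $N(B)$ for the set of impressions adjacent to $B\subseteq A$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 3.1 ([3]; see also [21, Section 3]).** *For every bipartite graph with positive integer capacities and every $\epsilon\in(0,1)$, weights with $R(\alpha)\ge(1-\epsilon)\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\epsilon$.*

**Balanced Allocations:** We use a variant of the lexicographically optimal allocations of [11], in which advertiser 1 acts as a buffer.

**Definition 3.2.** Let $T\subseteq I$ be nonempty, and let $x$ assign every non-isolated impression of $T$ fully, ignoring capacities. The *loads* of $x$ are $\ell_a=\frac m{|T|}\sum_{i\in T}x_{ia}$. Its *levels* are $\rho_1=1$ and $\rho_a=\ell_a/C_a$ for $a\ge2$. We call $x$ *balanced* if it minimizes $\ell_1+\sum_{a\ge2}\ell_a^2/(2C_a)$.

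This convex quadratic program can be solved in polynomial time, and its optimal loads are unique. The levels are the partial derivatives of the objective, so a balanced allocation satisfies
$$x_{ia}>0\quad\Longrightarrow\quad\rho_a\le\rho_{a'}\ \text{ for all }a'\in N_i.\tag{4}$$

From now on, $x^*,\ell,\rho$ refer to a fixed balanced allocation of $I$, and $\hat x,\hat\ell,\hat\rho$ to one of $S$. Define
$$o_a=\min\{\ell_a,C_a\},\qquad r_a=o_a/\ell_a,\qquad x^o_{ia}=r_ax^*_{ia},\qquad A_\lambda=\{a:\rho_a\le\lambda\},$$
where $r_a=1$ if $\ell_a=0$.

**Lemma 3.3.** *If $B=\{a:\rho_a\le\lambda\}$ or $B=\{a:\rho_a<\lambda\}$, then $x^*$ assigns every impression of $N(B)$ entirely within $B$. Moreover, $\sum_ao_a=\mathrm{OPT}$.*

*Proof.* The first claim follows from (4), and it gives $|N(B)|=\sum_{a\in B}\ell_a$.

Take $B=\{a:\rho_a\le1\}$ if $\ell_1\le C_1$, and $B=\{a:\rho_a<1\}$ otherwise. Then $o_a=\ell_a$ on $B$ and $o_a=C_a$ outside $B$. Hence $\mathrm{OPT}\le|N(B)|+\sum_{a\notin B}C_a=\sum_ao_a$. The feasible solution $x^o$ attains this value. ∎

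## 4 Learning the Weights under Random Orders

The algorithm of [21] fits the weights to the scaled capacities $\sigma C_a$. We fit them to the balanced loads of the sample.

> **Algorithm 1: Balanced Proportional Weights**
>
> 1. Match $S$ by Algorithm 2 (Section 6) with horizon $s$ and capacities $\lfloor\sigma C_a\rfloor$, omitting advertisers for which this is zero.
> 2. Compute the balanced loads $\hat\ell$ of $S$.
> 3. Compute $\alpha$ by Theorem 3.1 on the impressions $S$, with capacities $\lfloor\sigma\hat\ell_a\rfloor+1$ and accuracy $1/(2s)$.
> 4. Allocate every later impression by (1), dropping whatever exceeds a capacity.

Let ALG be the value obtained. Put $W=\sum_{a\ge2}\sqrt{o_a}$ and $U=\sum_{a\ge2}o_a$, and define
$$\mathcal E(V)=\frac{W+\sqrt{V\ln(2/\delta)}}{\sqrt\sigma}+\frac{n+\ln(2/\delta)}\sigma .$$

**Theorem 4.1.** *For every instance and all $\sigma,\delta\in(0,1)$, with probability at least $1-\delta$,*
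$$R(\alpha)\ge\mathrm{OPT}-O(\mathcal E(U))\qquad\text{and}\qquad\mathrm{ALG}\ge\mathrm{OPT}-O(\mathcal E(\mathrm{OPT})).$$

Since $W^2=n^*\,\mathrm{OPT}$, condition (3) gives $\mathcal E(\mathrm{OPT})=O(\epsilon\,\mathrm{OPT}/\sqrt K)$. Theorem 1.1 follows. The order of the impressions after the sample plays no role.

The analysis has two parts. The first is a uniform convergence bound with a separate accuracy for each advertiser. It uses two facts: proportional weights are a mixture of rankings, and the allocation of a ranking is determined by its loads. We can therefore count load vectors instead of weight vectors.

The second part handles oversupplied advertisers. At level $\lambda$ the sampling error grows like $\sqrt\lambda$, but only a $1/\lambda$ fraction of it affects the objective. The full proof is in Appendix B.

## 5 Optimality of the Learned Weights

Write $\phi_a=\min\{C_a,\sqrt{C_a/\sigma}\}$ and let $n\ge2$. The next two theorems give Theorem 1.2.

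**Theorem 5.1.** *For every $\sigma\in(0,1)$ there is a polynomial time learner with $\mathbb E[\mathrm{OPT}-R(\alpha)]=O(\sum_{a\ge2}\phi_a)$ on every instance.*

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following hold for every learner and every rational $\sigma\in(0,1/4]$.*

1. *For every capacity vector, some instance has $\mathbb E[\mathrm{OPT}-R(\alpha)]\ge c\sum_{a\ge2}\phi_a$.*
2. *Let $n$ be even, $M$ a positive multiple of $n$, $m\ge M$ and $\delta\le c$. There is an instance with $m$ impressions, at most $n$ advertisers and $\mathrm{OPT}=M$ on which, with probability greater than $\delta$,*
$$\mathrm{OPT}-R(\alpha)\ge c\min\Big\{M,\sqrt{M(n+\ln(1/\delta))/\sigma}\Big\}.$$

The lower bound pairs up the advertisers and hides which member of each pair has spare capacity. Both proofs are in Appendix C.

For small $\epsilon$ and $\delta$, Part 2 and Theorem 4.1 show that the worst-case threshold for learning weights is
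$$\sigma\cdot\mathrm{OPT}=\Theta\big((n+\ln(1/\delta))/\epsilon^2\big).$$
Part 2 also shows that the constant hidden in (2) must depend on $\epsilon$. Fix $n=2$, $\sigma\le1/4$ and $\delta\le c$, and take $m\approx M/\epsilon$. With an absolute constant, (2) would hold for some $M=\Theta(1/\epsilon)$, where the relative loss is $\Omega(\sqrt\epsilon)$.

## 6 Matching the Sample with Poisson Prices

We describe the rule for a general instance. For $0\le k\le C_a$ and $t\in[0,1]$, define the price
$$p_a(k,t)=\Pr\big[k+\mathrm{Poi}(C_a(1-t))\ge C_a\big].$$

> **Algorithm 2: Poisson Prices**
>
> 1. Draw $m$ independent uniform times in $(0,1)$ and give them to the arrivals in increasing order.
> 2. Match an impression arriving at time $t$ to an unsaturated neighbor $a$ of least price $p_a(k,t)$, where $k$ is the current load of $a$. Break ties by index. If all neighbors are saturated, drop the impression.

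Let $\beta(b)=e^{-b}b^b/b!$. Stirling's bound gives $\beta(b)\le1/\sqrt{2\pi b}$.

**Theorem 6.1.** *Fix a feasible integral matching that gives $k_a$ impressions to advertiser $a$. In random order, Algorithm 2 has expected value at least $\sum_ak_a(1-\beta(C_a))$. With probability at least $1-\delta$, its value is at least this bound minus $\sqrt{\tfrac12\ln(1/\delta)\sum_ak_a}$.*

The proof is in Appendix D. If all capacities are equal, the cheapest neighbor is the least loaded one, so neither $m$ nor the times are needed.

**Corollary 6.2.** *If all capacities equal $b$, Balance with a fixed tie-breaking order has expected value at least $(1-e^{-b}b^b/b!)\,\mathrm{OPT}$ in random order.*

## 7 Conclusions

Fitting proportional weights to the balanced loads of a sample, after setting aside very small advertisers, is optimal up to a constant for every capacity vector. The proof uses the fact that an impression has the same size and value for all its neighbors. We do not know whether the same per-advertiser bound holds for general bids.

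## A Concentration Inequalities

Let $\nu\in\mathbb Z^I$ count the occurrences of each impression among $s$ independent uniform draws from $I$.

**Lemma A.1 (after Hoeffding [14]).** *For every convex $f:\mathbb R^I\to\mathbb R$, we have $\mathbb Ef(\mathbf 1_S)\le\mathbb Ef(\nu)$.*

*Proof.* Extend the support of $\nu$ uniformly at random to a set $S$ of size $s$. By symmetry, $S$ is uniform and $\mathbb E[\nu\mid S]=\mathbf 1_S$. Apply Jensen's inequality. ∎

**Lemma A.2.** *Fix $x\ge0$ with $\sum_ax_{ia}\le1$ for all $i$. Let $w_a=\sum_ix_{ia}$, $V=\sum_aw_a$ and $u>0$. With probability at least $1-e^{-u}$,*
$$\sum_a\Big|\frac1\sigma\sum_{i\in S}x_{ia}-w_a\Big|\le\frac{\sum_a\sqrt{w_a}+2\sqrt{Vu}}{\sqrt\sigma}+\frac{2u}\sigma .$$

*Proof.* Assume $V>0$, and let $\Phi(\nu)=\sum_a|\sum_i\nu_ix_{ia}-\sigma w_a|$. The expression inside the $a$th absolute value has mean zero and variance at most $\sigma w_a$. Thus $\mathbb E\Phi(\nu)\le\sum_a\sqrt{\sigma w_a}$.

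Deleting a draw equal to $i$ changes $\Phi$ by at most $c_i=\sum_ax_{ia}\le1$. So each increment of the Doob martingale of $\Phi(\nu)$ has the form $g(X)-\mathbb Eg(X)$, where $X$ is the new draw, $g$ depends on the earlier draws, and $|g(i)|\le c_i$. In particular, $\mathbb Eg(X)^2\le V/m$.

Using $e^y\le1+y+y^2$ for $|y|\le1$, together with Lemma A.1, we get for $\theta\in(0,1]$
$$\mathbb Ee^{\theta\Phi(\mathbf 1_S)}\le\mathbb Ee^{\theta\Phi(\nu)}\le\exp\big(\theta\,\mathbb E\Phi(\nu)+\theta^2\sigma V\big).$$
Apply Markov's inequality with $\theta=\min\{1,\sqrt{u/(\sigma V)}\}$ and divide by $\sigma$. ∎

## B Proofs for the Random Order Model

For $J\subseteq I$, define
$$\ell^J_a=\sum_{i\in J}x^*_{ia},\qquad\tilde\ell^J_a=\frac1\sigma\sum_{i\in J\cap S}x^*_{ia},\qquad L^J_a=\sum_{i\in J}x_{ia}(\alpha),\qquad\tilde L^J_a=\frac1\sigma\sum_{i\in J\cap S}x_{ia}(\alpha).$$
We omit the superscript when $J=I$. The *error* of advertiser $a$ is
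$$e_a=|L_a-\ell_a|+|\tilde L_a-\tilde\ell_a|.$$
We first reduce the theorem to bounding these errors one level at a time.

**Lemma B.1.** *Let $F=\sum_{k\ge0}2^{1-k}\sum_{a\in A_{2^k}}e_a$. Then $\sum_ar_ae_a\le F$, and for $T\in\{I,I\setminus S\}$ and every $a$,*
$$L^T_a\ge\sum_{i\in T}x^o_{ia}-r_ae_a.$$
*In particular, $R(\alpha)\ge\mathrm{OPT}-F$.*

*Proof.* We have $L^{I\setminus S}=L-\sigma\tilde L$ and $\ell^{I\setminus S}=\ell-\sigma\tilde\ell$. So $L_a^T\ge\ell_a^T-e_a$ for both choices of $T$, and hence $L_a^T\ge r_aL_a^T\ge r_a\ell_a^T-r_ae_a$.

Let $k\ge0$ be least with $a\in A_{2^k}$. If $k\ge1$, then $a\ge2$ and $r_a=1/\rho_a<2^{1-k}$. If $k=0$, then $r_a\le1$. This gives $\sum_ar_ae_a\le F$.

Finally, $\min\{L_a,C_a\}\ge o_a-r_ae_a$, and $\sum_ao_a=\mathrm{OPT}$. ∎

### B.1 Uniform convergence

A *ranking* $\pi$ is a total order on $A$. It sends a non-isolated impression $i$ to its first neighbor in that order, denoted $\pi(i)$. For a list $T$ of non-isolated impressions, possibly with repetitions, let $T_a(\pi)$ be the sublist sent to $a$.

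**Lemma B.2.** *If $|T_a(\pi)|=|T_a(\pi')|$ for all $a\ge2$, then $\pi(i)=\pi'(i)$ for all $i\in T$.*

*Proof.* The counts also agree for $a=1$, since they sum to $|T|$. Let $\mathrm{pos}(a)$ be the position of $a$ in $\pi$. Then $\mathrm{pos}(\pi(i))\le\mathrm{pos}(\pi'(i))$ for every $i$. The two sides have equal sums over $T$, so equality holds for every $i$. ∎

The next lemma is the main estimate.

**Lemma B.3.** *There is an absolute constant $K_0$ with the following property. Let $0<\eta_0\le1$ and $\eta_a\in[\eta_0,1]$ for $a\ge2$. Give the entries of $T$ independent uniform signs $\xi_i$, and let*
$$Z=\max_\pi\sum_{a\ge2}\Big(\Big|\sum_{i\in T_a(\pi)}\xi_i\Big|-\eta_a|T_a(\pi)|\Big).$$
*Then $\mathbb E\exp(\eta_0Z/K_0)\le\exp\big(1+\eta_0\sum_{a\ge2}1/\eta_a\big)$.*

*Proof.* All sums and products over $a$ in this proof range over $a\ge2$. Let $\mathcal V$ be the finite set of pairs $v=(\pi,\chi)$, where $\pi$ is a ranking, $\chi_1=0$, and $\chi_a\in\{\pm1\}$ for $a\ge2$. Write
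$$v(i)=\chi_{\pi(i)},\qquad t_a(v)=|T_a(\pi)|,\qquad X_v=\sum_{i\in T}\xi_iv(i).$$
Then $Z=\max_v(X_v-\sum_a\eta_at_a(v))$. Let $d(v,v')$ be the number of entries of $T$ on which $v$ and $v'$ differ.

*Step 1: codes.* For an integer $j\ge0$, put $q_j=4^{-j}$ and $y_{aj}=q_j/\eta_a^2$. Define a probability distribution on integer vectors $z=(z_a)_{a\ge2}$ by
$$\mu_j(z)=\prod_a\frac1{1+2y_{aj}}\Big(\frac{y_{aj}}{1+y_{aj}}\Big)^{|z_a|}.$$
Let $Q$ keep each entry of $T$ independently with probability $q_j$. The *code* of $v$ is the vector $z_a=\chi_a|Q_a(\pi)|$.

By Lemma B.2, two elements with the same code agree on $Q$. So $v$ and $v'$ share a code with probability at most $e^{-q_jd(v,v')}$. For the code $z$ of $v$, the expectation of $\ln(1/\mu_j(z))$ is
$$H_j(v)=\sum_a\Big(\ln(1+2y_{aj})+q_jt_a(v)\ln(1+1/y_{aj})\Big).$$
Set $h_j(v)=2H_j(v)+3$.

*Step 2: nets.* Let $j^*$ be the least $j\ge0$ with $2^j\ge1/\eta_0$, so that $2^{j^*}\le2/\eta_0$. For each $0\le j\le j^*$ we construct a deterministic set $\mathcal N_j$ and a map $v\mapsto v_j\in\mathcal N_j$ such that
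$$h_j(v_j)\le h_j(v),\qquad q_j\,d(v,v_j)\le h_j(v),\qquad\sum_{w\in\mathcal N_j}e^{-2h_j(w)}\le1.\tag{5}$$

For $j=j^*$, take only the zero function $\mathbf 0$, with $X_{\mathbf 0}=0$ and $h_{j^*}(\mathbf 0)=0$. Here every $y_{aj}\le1$. Thus $h_j(v)\ge2\ln2\cdot q_j\sum_at_a(v)\ge q_jd(v,\mathbf 0)$, and (5) holds.

For $j<j^*$, scan $\mathcal V$ in nondecreasing order of $h_j$. Add $v$ to $\mathcal N_j$ if $q_jd(v,w)>h_j(v)$ for every $w$ added so far. This gives the first two properties in (5).

Let $w_1,w_2,\dots$ be the elements added. We prove by induction that $k\le4e^{2H_j(w_k)}$. Suppose this holds for all indices below $k$, and let $l\le k$. Then $l-1\le4e^{2H_j(w_l)}$. So $w_l$ shares its code with an earlier element with probability at most
$$(l-1)e^{-h_j(w_l)}\le4e^{-3}<1/4.$$
By Markov's inequality, its code has $\mu_j$-mass below $e^{-2H_j(w_l)}$ with probability at most $1/2$. Hence, for some $Q$, at least $k/4$ of $w_1,\dots,w_k$ have distinct codes, each of mass at least $e^{-2H_j(w_k)}$. The total mass is at most one, which completes the induction.

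It follows that $e^{-h_j(w_k)}\le1/(4k)$, and this gives the third property in (5).

*Step 3: chaining.* For $1\le j\le j^*$, let
$$Y_j=\max_{w\in\mathcal N_{j-1},\,w'\in\mathcal N_j}\Big(2^{-j}(X_w-X_{w'})-2q_jd(w,w')-2h_{j-1}(w)-2h_j(w')\Big).$$
Since $|w(i)-w'(i)|\le2$ and $\cosh y\le e^{y^2/2}$, we have $\mathbb E\exp(2^{-j}(X_w-X_{w'}))\le\exp(2q_jd(w,w'))$. Bounding the maximum by a sum and using (5) gives $\mathbb Ee^{Y_j}\le1$.

For every $v$, (5) gives $q_jd(v_{j-1},v_j)\le h_{j-1}(v)+h_j(v)$. Therefore
$$X_{v_{j-1}}-X_{v_j}\le2^j\big(Y_j+4h_{j-1}(v)+4h_j(v)\big).$$
Also $X_v-X_{v_0}\le2h_0(v)$ and $X_{v_{j^*}}=0$. Summing, we obtain
$$X_v\le\sum_{j=1}^{j^*}2^jY_j+12\sum_{j=0}^{j^*}2^jh_j(v).\tag{6}$$
The numbers $\eta_02^j/4$, for $1\le j\le j^*$, sum to at most one. Convexity of the exponential then gives
$$\mathbb E\exp\Big(\frac{\eta_0}4\sum_{j=1}^{j^*}2^jY_j\Big)\le1.\tag{7}$$

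*Step 4: summing over scales.* Since $2^{-j}=\eta_a\sqrt{y_{aj}}$,
$$\sum_j2^jH_j(v)=\sum_a\Big(\frac1{\eta_a}\sum_j\frac{\ln(1+2y_{aj})}{\sqrt{y_{aj}}}+\eta_at_a(v)\sum_j\sqrt{y_{aj}}\ln(1+1/y_{aj})\Big).$$
Each term of the two inner sums is $O(\min\{y_{aj},1/y_{aj}\}^{1/4})$. For fixed $a$, the $y_{aj}$ form a geometric sequence with ratio $1/4$, so both inner sums are $O(1)$. Moreover, $\sum_{j\le j^*}3\cdot2^j\le12/\eta_0$.

Thus the last term of (6) is at most $c\,(\sum_a\eta_at_a(v)+\Lambda)$, where $\Lambda=1/\eta_0+\sum_a1/\eta_a$ and $c\ge4$ is an absolute constant. By (7),
$$\mathbb E\exp\Big(\frac{\eta_0}4\max_v\Big(X_v-c\sum_a\eta_at_a(v)-c\Lambda\Big)\Big)\le1.$$
Apply this with $\eta_0$ and all $\eta_a$ divided by $c$. The result is $\mathbb E\exp(\frac{\eta_0}{4c}(Z-c^2\Lambda))\le1$. Since $c^2\ge4c$, Jensen's inequality gives $\mathbb E\exp(\frac{\eta_0}{c^2}(Z-c^2\Lambda))\le1$. This is the claim with $K_0=c^2$. ∎

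We now pass from signs to samples, and from rankings to weights.

**Lemma B.4.** *Fix a set $J$ of non-isolated impressions, numbers $\eta_0,\eta_a$ as above, and $u>0$. With probability at least $1-e^{-u}$, all weight vectors $\alpha$ simultaneously satisfy*
$$\sum_{a\ge2}|L^J_a-\tilde L^J_a|\le\sum_{a\ge2}\eta_a(L^J_a+\tilde L^J_a)+\frac{2K_0}\sigma\Big(\sum_{a\ge2}\frac1{\eta_a}+\frac{1+u}{\eta_0}\Big).$$

*Proof.* For $f\in\mathbb R^I$, write $f(T)=\sum_{i\in T}f_i$. Define the convex function
$$\Psi(f,f')=\max_\pi\sum_{a\ge2}\Big(\big|(f-f')(J_a(\pi))\big|-\eta_a\,(f+f')(J_a(\pi))\Big).$$
Let $\nu'$ be an independent copy of $\nu$, and let $\theta=\eta_0/(2K_0)$. Since $\mathbb E\nu'=\sigma\mathbf 1$, Lemma A.1 and Jensen's inequality give
$$\mathbb Ee^{\theta\Psi(\mathbf 1_S,\sigma\mathbf 1)}\le\mathbb Ee^{\theta\Psi(\nu,\nu')}.$$

Take independent uniform signs $\xi_1,\dots,\xi_s$, and exchange the $t$th draws of $\nu$ and $\nu'$ whenever $\xi_t=-1$. This preserves both the joint distribution and the sum $\nu+\nu'$. By the triangle inequality, the value of $\Psi$ after the exchange is at most $Z+Z'$. Here $Z$ and $Z'$ are the variables of Lemma B.3 for the two original lists of draws, restricted to $J$. Cauchy–Schwarz and Lemma B.3 give
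$$\mathbb Ee^{\theta\Psi(\nu,\nu')}\le\mathbb Ee^{2\theta Z}\le\exp\Big(1+\eta_0\sum_{a\ge2}1/\eta_a\Big).$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$\Psi(\mathbf 1_S,\sigma\mathbf 1)\le2K_0\Big(\sum_{a\ge2}\frac1{\eta_a}+\frac{1+u}{\eta_0}\Big).$$
After division by $\sigma$, this is the claimed inequality for the allocation of every ranking.

Given $\alpha$, draw independent exponential variables with rates $\alpha_a$ and rank the advertisers by increasing value. Then $\Pr[\pi(i)=a]=x_{ia}(\alpha)$. Average the inequality over this ranking and use convexity of the absolute value. ∎

### B.2 The error at one level

**Lemma B.5.** *Let $\lambda,u\ge1$ and $D=\sqrt{\lambda/\sigma}\,(W+\sqrt{Uu})+(n+u)/\sigma$. With probability at least $1-2e^{-u}$, the weights of Algorithm 1 satisfy $\sum_{a\in A_\lambda}e_a=O(D)$.*

*Proof.* *Step 1: the balanced loads of the sample.* Let $x'_{ia}=x^*_{ia}$ for $a\in A_\lambda$, and $x'_{ia}=x^*_{ia}\lambda/\rho_a$ otherwise. Put $w_a=\sum_ix'_{ia}$ and $\tilde w_a=\frac1\sigma\sum_{i\in S}x'_{ia}$. For $a\ge2$ we have $w_a=\min\{\ell_a,\lambda C_a\}\le\lambda o_a$. Lemma A.2, applied to the advertisers $a\ge2$, shows that with probability at least $1-e^{-u}$,
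$$\Gamma:=\sum_{a\ge2}|\tilde w_a-w_a|=O(D).$$

Consider the two sets
$$B_<=\{a:\hat\rho_a<\min\{\rho_a,\lambda\}\},\qquad B_\le=\{a:\hat\rho_a\le\min\{\rho_a,\lambda\}\},$$
and let $B$ be either one. Suppose $i\in S$ has $x'_{ia}>0$ for some $a\in B$, and $\hat x_{ia'}>0$. Applying (4) to both balanced allocations gives $\hat\rho_{a'}\le\hat\rho_a$ and $\rho_a\le\rho_{a'}$. So $a'\in B$. Thus $\hat x$ assigns every such $i$ entirely within $B$, and
$$\sum_{a\in B}\hat\ell_a\ge\sum_{a\in B}\tilde w_a.\tag{8}$$

The set $B_<$ consists of the advertisers $a\ge2$ with $\hat\ell_a<w_a$. So (8) gives $\sum_{a\ge2}(w_a-\hat\ell_a)^+\le\Gamma$.

The set $B_\le$ consists of advertiser 1 and the advertisers $a\ge2$ with $\hat\ell_a\le w_a$. So (8) gives
$$\tilde w_1-\hat\ell_1\le\sum_{a\in B_\le\setminus\{1\}}(w_a-\tilde w_a)\le\Gamma.$$
Since $\tilde w_a=\tilde\ell_a$ on $A_\lambda$, these bounds and the definition of $\Gamma$ yield
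$$\sum_{a\in A_\lambda}(\tilde\ell_a-\hat\ell_a)^+\le3\Gamma.\tag{9}$$

*Step 2: the weights on the sample.* The instance in Step 3 of Algorithm 1 has optimum $\sigma\sum_a\hat\ell_a\le s$. Theorem 3.1 therefore gives
$$\sum_a\min\{\sigma\tilde L_a,\ \sigma\hat\ell_a+1\}\ge\sigma\sum_a\hat\ell_a-1,$$
and hence
$$\sum_a(\hat\ell_a-\tilde L_a)^+\le(n+1)/\sigma.\tag{10}$$

Let $J=N(A_\lambda)$. On $A_\lambda$, the vectors $\ell^J,\tilde\ell^J,L^J,\tilde L^J$ agree with $\ell,\tilde\ell,L,\tilde L$. Outside $A_\lambda$, the vectors $\ell^J$ and $\tilde\ell^J$ vanish by Lemma 3.3. Both $\tilde\ell^J$ and $\tilde L^J$ have total $|J\cap S|/\sigma$. So (9) and (10) give
$$\sum_{a\in A}|\tilde L^J_a-\tilde\ell^J_a|=2\sum_{a\in A_\lambda}(\tilde\ell_a-\tilde L_a)^+=O(D).\tag{11}$$
Since $\sum_{a\ge2}|\tilde\ell_a^J-\ell_a^J|\le\Gamma$, we also have
$$\sum_{a\ge2}|\tilde L^J_a-\ell^J_a|=O(D).\tag{12}$$

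*Step 3: the weights on the whole instance.* Apply Lemma B.4 to $J$ with
$$\eta_0=(4+\sigma\lambda U/u)^{-1/2},\qquad\eta_a=\max\{\eta_0,\ (4+\sigma\lambda o_a)^{-1/2}\}.$$
Neither $J$ nor these numbers depend on $S$. The numbers are at most $1/2$, and each of
$$\sum_{a\ge2}\eta_a\lambda o_a,\qquad\frac1\sigma\sum_{a\ge2}\frac1{\eta_a},\qquad\frac{1+u}{\sigma\eta_0}$$
is $O(D)$. For $a\ge2$ we have $\ell^J_a\le\lambda o_a$, so
$$L^J_a+\tilde L^J_a\le2\lambda o_a+2|\tilde L^J_a-\ell^J_a|+|L^J_a-\tilde L^J_a|.$$

Let $\Delta=\sum_{a\ge2}|L^J_a-\tilde L^J_a|$. Except on a further event of probability at most $e^{-u}$, Lemma B.4 and (12) give $\Delta\le\Delta/2+O(D)$. Thus $\Delta=O(D)$, and (12) gives $\sum_{a\ge2}|L^J_a-\ell^J_a|=O(D)$.

Both $L^J$ and $\ell^J$ have total $|J|$, so including $a=1$ at most doubles this sum. Together with (11), this proves the lemma. ∎

*Proof of Theorem 4.1.* Apply Lemma B.5 for each $k\ge0$, with $\lambda=2^k$ and $u=\ln(10/\delta)+k$. The failure probabilities sum to less than $\delta/3$. At level $k$ we have $D=O(2^{k/2}(k+1)\,\mathcal E(U))$. So $F=O(\mathcal E(U))$, and Lemma B.1 gives the bound on $R(\alpha)$.

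For the bound on ALG, let $y_a=\sum_{i\in S}x^o_{ia}$ and $d_a=|y_a-\sigma o_a|$. Note that $\sum_{a\in A}\sqrt{o_a}\le W+\sqrt{\mathrm{OPT}}$. By Lemma A.2, $\sum_ad_a=O(\mathcal E(\mathrm{OPT}))$ with probability at least $1-\delta/3$.

After the sample, advertiser $a$ has at least $(1-\sigma)o_a$ capacity left. By Lemma B.1 it is then offered at least
$$o_a-y_a-r_ae_a\ge(1-\sigma)o_a-d_a-r_ae_a.$$
Step 4 therefore obtains at least $(1-\sigma)\mathrm{OPT}-O(\mathcal E(\mathrm{OPT}))$.

For Step 1, put $k_a=\lfloor\min\{y_a,\sigma o_a\}\rfloor\le\lfloor\sigma C_a\rfloor$. Scaling down $x^o$ gives a fractional matching of $S$ in which $a$ receives $k_a$. By flow integrality there is also an integral one. Its size is at least $\sigma\,\mathrm{OPT}-\sum_ad_a-n$.

Given $S$, the order within $S$ is uniform. By Theorem 6.1, with probability at least $1-\delta/3$, Step 1 falls short of this size by at most
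$$\sum_a\sqrt{k_a}+\sqrt{\mathrm{OPT}\ln(3/\delta)}=O(\mathcal E(\mathrm{OPT})).$$
Adding the values of Steps 1 and 4 completes the proof. ∎

## C The Proofs for Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Delete every advertiser $a\ge2$ with $C_a<1/\sigma$. Each deletion reduces OPT by at most $C_a=\phi_a$. If only advertiser 1 remains, any weight is optimal for the reduced instance.

Otherwise, run Steps 2 and 3 of Algorithm 1 on the $n'\ge2$ remaining advertisers. These steps do not depend on $\delta$, so we may integrate the tail bound of Theorem 4.1. Since $\sqrt U\le W$, the expected loss on the reduced instance is $O(W/\sqrt\sigma+n'/\sigma)$. Every remaining $a\ge2$ satisfies $\sqrt{o_a/\sigma}\le\phi_a$ and $1/\sigma\le\phi_a$. The loss is therefore $O(\sum_{a\ge2}\phi_a)$.

Finally, give each deleted advertiser $1/(mn)$ times the smallest learned weight. The remaining advertisers then lose a total allocation of at most $1\le\phi_2$. ∎

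For the lower bound we use the following gadget. Take two advertisers $a,a'$, let $b=\min\{C_a,C_{a'}\}$, and fix an integer $1\le k\le b$. There are $k$ impressions adjacent to both advertisers. One of the two, chosen uniformly at random, is *tight*: it has as many private impressions as its capacity. The other has $k$ fewer private impressions than its capacity.

All $C_a+C_{a'}$ impressions of the gadget can be matched. Weights lose exactly the shared mass that they send to the tight advertiser. Our instances consist of disjoint gadgets with independent choices, and any number of isolated impressions.

**Lemma C.1.** *For $\sigma\le1/4$, every learner loses at least $k/2$ on a given gadget with probability at least $\frac14e^{-8\sigma k^2/b}$.*

*Proof.* Fix the choices in the other gadgets. The learner's information is the number of sampled impressions with each neighborhood. Let $P$ and $P'$ be its laws when $a$ and $a'$, respectively, are tight. Let $Q$ be its law when we remove $k$ private impressions of the tight advertiser and sample $s$ of the remaining $m-k$. This law is the same in both cases.

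Put $\tau=s/(m-k)$. Since $k\le m/2$, we have $\tau\le2\sigma\le1/2$. At an outcome in the support of $Q$ with $j$ private impressions of $a$,
$$\frac QP=\frac{\binom{C_a-k}{j}}{\binom{C_a}{j}}\cdot\frac{\binom ms}{\binom{m-k}{s}}\le\prod_{r=0}^{k-1}\frac{C_a-r-j}{(C_a-r)(1-\tau)}.$$
Using $\ln y\le y-1$ and $\mathbb E_Qj=\tau(C_a-k)$, we get
$$\mathbb E_Q\ln\frac QP\le\sum_{r=0}^{k-1}\frac{\tau(k-r)}{(1-\tau)(C_a-r)}\le\frac{4\sigma k^2}b.$$
The same bound holds for $P'$. By Jensen's inequality,
$$\sum\sqrt{PP'}\ge\mathbb E_Q\sqrt{PP'/Q^2}\ge e^{-4\sigma k^2/b}.$$
Cauchy–Schwarz then gives $\sum\min\{P,P'\}\ge\frac12e^{-8\sigma k^2/b}$.

Any weights lose at least $k/2$ in one of the two cases. That loss therefore occurs with probability at least $\frac12\sum\min\{P,P'\}$. ∎

*Proof of Theorem 5.2.* In both parts it suffices to prove the bound for a random instance.

For Part 1, use the pairs $(2j-1,2j)$ with $k_j=\lfloor\phi_{2j}\rfloor\ge\phi_{2j}/2$. Add isolated impressions so that $\sigma m$ is an integer. Since $\sigma k_j^2/C_{2j}\le1$, Lemma C.1 gives expected loss at least $\frac18e^{-8}\sum_jk_j$. The sequence $\phi$ is nonincreasing, so $\sum_jk_j\ge\frac14\sum_{a\ge2}\phi_a$.

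For Part 2, first take all capacities equal to $M/n$ in this construction, and pad to $m$ impressions. The loss never exceeds $\sum_jk_j$, and its mean is at least a constant fraction of that sum. So with constant probability it is
$$\Omega\Big(\sum_jk_j\Big)=\Omega\big(\min\{M,\sqrt{Mn/\sigma}\}\big).$$

Next take a single gadget, padded in the same way, with both capacities $M/2$ and
$$k=\Big\lfloor\min\Big\{M/2,\ \sqrt{M\ln(1/(5\delta))/(16\sigma)}\Big\}\Big\rfloor.$$
For small enough $c$ we have $k\ge1$. Lemma C.1 gives loss at least $k/2$ with probability at least $5\delta/4$.

Use the first construction if $n\ge\ln(1/\delta)$, and the second otherwise. ∎

## D The Proof for Theorem 6.1

In random order, the times $\tau_i$ given to the impressions are independent and uniform.

**Lemma D.1.** *Fix the times and delete one impression. At every moment, the load vector of the original run minus that of the new run is zero or a standard unit vector.*

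*Proof.* The claim holds up to and including the arrival of the deleted impression. Once the load vectors agree after that, they continue to agree.

Suppose the original run has one extra unit at $a$, and consider the next impression. Only $a$ can be more expensive or less available in the original run. So if the new run chooses another advertiser, or none, the original run does the same. If the new run chooses $a$, the difference becomes the unit vector of the original run's choice, or zero if that run drops the impression. ∎

*Proof of Theorem 6.1.* By Lemma D.1, deleting impressions cannot increase the value. We may therefore keep only the $\sum_ak_a$ impressions of the fixed matching, with their times.

The lemma also shows that changing one time changes the value by at most one, since both values exceed the value without that impression by zero or one. McDiarmid's bounded differences inequality then bounds the probability of falling $y$ below the mean by $\exp(-2y^2/\sum_ak_a)$. It remains to bound the mean.

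When $i$ is matched to $a$ at price $p$, credit $1-p$ to $i$ and $p$ to $a$. Let $g_i\ge0$ and $G_a\ge0$ be the total credits. They sum to the value of the algorithm. Let $\kappa_a(t)$ be the load of $a$ just before time $t$, and put
$$P_a=\mathbb E\int_0^1p_a(\kappa_a(t),t)\,dt.$$

Suppose the fixed matching sends $i$ to $a$, and let $\kappa_a^{-i}$ denote the load in the run without $i$. Then
$$g_i\ge1-p_a(\kappa_a^{-i}(\tau_i),\tau_i).$$
This also holds when $a$ is saturated, since $p_a(C_a,t)=1$. The function $\kappa_a^{-i}$ is independent of $\tau_i$, and it is at most $\kappa_a$ by Lemma D.1. Prices increase with load, so $\mathbb Eg_i\ge1-P_a$.

Now define $V_a(k,t)=\mathbb E\big(k+\mathrm{Poi}(C_a(1-t))-C_a\big)^+$. It satisfies
$$V_a(k+1,t)-V_a(k,t)=p_a(k,t),\qquad\partial_tV_a(k,t)=-C_a\,p_a(k,t).$$
Also $V_a(0,0)=C_a\beta(C_a)$, and $V_a(k,1)=0$ for $k\le C_a$. Following $V_a$ along the run gives
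$$-C_a\beta(C_a)=G_a-C_a\int_0^1p_a(\kappa_a(t),t)\,dt.$$
Thus $\mathbb EG_a=C_a(P_a-\beta(C_a))$. This is nonnegative and $k_a\le C_a$, so $\mathbb EG_a\ge k_a(P_a-\beta(C_a))$.

Adding the credits, the expected value is at least
$$\sum_ak_a(1-P_a)+\sum_ak_a\big(P_a-\beta(C_a)\big)=\sum_ak_a\big(1-\beta(C_a)\big).\qquad∎$$
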